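# One Identity for the Linear Independence of Component Classifiers: A Simpler Proof of the Ensemble Size Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble for $m$ class labels can reproduce the ideal vote once $m$ of its components cast linearly independent votes. Bektas and Can gave a formula for the probability of this event among $n$ classifiers and proved that it tends to 1 as $n$ grows. We derive both statements from one identity, which describes the addition of a single classifier. Substituting the identity into itself gives the formula, and letting $n\to\infty$ in it gives the limit. The proof uses no probability tree, waiting times, infinite series or case analysis. It also needs no statistical independence between successive steps, so it proves the result under a weaker hypothesis.

## 1 Introduction

Ensembles combine the votes of several classifiers into one prediction. Every additional classifier takes time and memory, so a designer needs to know how many are enough.

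When votes are combined by weighting, the available predictions lie in the span of the votes. Bektas and Can [1] therefore ask how likely it is that $n$ votes span the whole space. Their main result has two parts: an exact formula for this probability (their Theorem 2) and its convergence to 1 (their Theorem 3). Together, these determine the smallest ensemble that reaches any target probability below 1.

This note makes two contributions: (1) it proves both parts in a few lines from one identity, and (2) it shows that the probabilities of whole voting histories, on which the original proof rests, need not be specified at all. Section 2 reviews earlier work. Section 3 gives the proofs, keeping the theorem numbers of [1]. Section 4 gives an example that separates our argument from the original one.

## 2 Related Works

Wu and Crestani introduce the geometric framework for data fusion [2], and Bonab and Can use it to study ensemble size [3]. Bektas and Can obtain their formula by multiplying probabilities along the branches of a tree and collecting the branches. They then find its limit through three cases and an induction on a multiple infinite series [1]. Their later paper keeps this plan and shortens the inductive step [4].

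The closest probabilistic work is van Mechelen's study of pure birth Markov chains [5]. He proves an equivalent formula by counting paths (his Theorems 1 and 2), and recalls that the time to reach a state is a sum of independent geometric variables. Our identity (1) is, for Markov chains, his Proposition 3. He derives it by the same one-step reasoning and presents it after the formula, as a means of computation. The identity is therefore not new. Our contribution is to make it the whole proof.

The shortest earlier route to both parts that we know combines these standard ingredients. One uses the Markov property to find the joint law of the waiting times, and sums that law to get the formula. One then gets the limit by summing $m-1$ geometric series. The limit alone also follows from Wegener's fitness level method, which bounds the expected waiting time at each level (see [6, Theorem 4]). Our proof needs neither a joint law nor an expectation, and it evaluates no series. It uses two familiar devices instead: unrolling a recurrence, and taking the limit in a monotone one.

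**Table 1: Symbols**

| Symbol | Meaning |
|---|---|
| $m$ | Number of class labels, $m\ge2$ |
| $n$ | Ensemble size |
| $S_i,\ W_i$ | Vote and real weight of classifier $i$ |
| $e_1,\dots,e_m$ | Standard basis of $\mathbb R^m$ |
| $o$ | Ideal vector, equal to $e_j$ when the true label is $j$ |
| $R_n$ | Dimension of the span of $S_1,\dots,S_n$, with $R_n=0$ for $n\le0$ |
| $P(n,k)$ | $\Pr(R_n\ge k)$ |

A vote is a vector in $\mathbb R^m$ whose coordinates sum to 1, and the ensemble votes $V=\sum_i W_iS_i$. The probability of having $m$ linearly independent votes among $n$ is $P(n,m)$. Since votes are nonzero, $P(n,1)$ equals 1 for $n\ge1$ and 0 for $n\le0$. We use the convention $0^0=1$.

## 3 A One-Step Basis for the Probability of Linear Independence

Theorem 1 explains why dimension $m$ is the target. We include it for completeness, with the argument of [1].

***Theorem 1:*** If $m$ of the $n$ votes are linearly independent, then exactly one choice of weights supported on those $m$ votes gives $V=o$. These weights sum to 1.

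*Proof:* The $m$ votes form a basis, so $o$ has a unique expansion $\sum_i W_iS_i$ in them. Summing coordinates gives $\sum_i W_i=1$. ∎

*Discussion:* For $n>m$ the votes satisfy a nontrivial linear relation, so uniqueness requires the restriction on the support. We now let the votes be random.

***Definition:*** For $1\le k<m$, let $p_k\in[0,1]$ be the probability that a new vote lies in the span of the earlier votes, given that this span has dimension $k$. As in [1], it is the same for every classifier:
$$\Pr(R_{n+1}=k\mid R_n=k)=p_k\qquad\text{whenever }\Pr(R_n=k)>0.$$

We assume nothing else about the distribution of the votes. For every integer $n$ and $1\le k<m$,
$$\boxed{\,P(n+1,k+1)-P(n,k+1)=(1-p_k)\,\bigl[P(n,k)-P(n,k+1)\bigr].\,}\tag{1}$$
Indeed, a vote raises the dimension by 0 or 1, so the left side is the probability that $R_n=k$ and $R_{n+1}=k+1$. So is the right side, because the bracket equals $\Pr(R_n=k)$.

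***Theorem 2:*** For $n\ge m$,
$$P(n,m)=\prod_{i=1}^{m-1}(1-p_i)\ \sum_{s=0}^{n-m}\ \sum_{x_1+\dots+x_{m-1}=s}\ \prod_{j=1}^{m-1}p_j^{x_j},\tag{2}$$
where the $x_j$ are nonnegative integers.

*Proof:* Write (1) as $P(n,k+1)=(1-p_k)P(n-1,k)+p_kP(n-1,k+1)$, and substitute this repeatedly into its own last term. Since $P(t,\cdot)=0$ for $t\le0$, we obtain the finite sum
$$P(n,k+1)=\sum_{x\ge0}(1-p_k)\,p_k^{x}\,P(n-1-x,\,k).$$
Applying this for $k=m-1,\dots,1$ gives
$$P(n,m)=\sum_{x_1,\dots,x_{m-1}\ge0}\Bigl(\prod_{j=1}^{m-1}(1-p_j)\,p_j^{x_j}\Bigr)\,P\Bigl(n-m+1-\sum_j x_j,\ 1\Bigr).$$
The last factor is 1 if $\sum_j x_j\le n-m$ and 0 otherwise. This is (2). ∎

*Discussion:* The values $p_k=0$ and $p_k=1$ need no separate treatment. To find the limit, we return to (1) instead of working with the expanded formula.

***Theorem 3:*** If every $p_k<1$, then $P(n,m)\to1$ as $n\to\infty$.

*Proof:* Each $P(n,k)$ is nondecreasing in $n$ and at most 1, so it has a limit $L_k$. Letting $n\to\infty$ in (1) gives $0=(1-p_k)(L_k-L_{k+1})$. Hence $L_m=\dots=L_1=1$. ∎

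*Discussion:* In [1] the limit is also displayed as a statement about the right side of (2). That form follows for all $p_1,\dots,p_{m-1}\in[0,1)$, because every such list comes from some votes. Start with $S_1=e_1$. At dimension $k<m$, cast $e_k$ with probability $p_k$ and $e_{k+1}$ otherwise. At dimension $m$, cast $e_m$.

This completes the proof of the main result. Bektas and Can leave classifiers with individual probabilities for future work. The argument for the limit covers them as well.

***Theorem 4:*** Replace $p_k$ in the Definition by numbers $p_{n,k}\in[0,1]$ that may depend on $n$. If $\sum_{n\ge1}(1-p_{n,k})=\infty$ for each $1\le k<m$, then $P(n,m)\to1$.

*Proof:* For $n\ge1$, identity (1) holds with $p_{n,k}$ in place of $p_k$, and the limits $L_k$ exist as before. The left side of (1) telescopes, so
$$\sum_{n\ge1}(1-p_{n,k})\bigl[P(n,k)-P(n,k+1)\bigr]\le1.$$
The bracket is nonnegative and tends to $L_k-L_{k+1}$. If this limit were positive, the sum would diverge. Hence $L_m=\dots=L_1=1$. ∎

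*Discussion:* Here it would not be enough to assume $p_{n,k}<1$. For $m=2$ we have $1-P(n,2)=\prod_{i=1}^{n-1}p_{i,1}$, which tends to $1/2$ when $p_{i,1}=1-(i+1)^{-2}$.

## 4 Example

### 4.1 Setup

This example shows that our hypothesis is strictly weaker than the Markov property needed to multiply along a probability tree. It plays no part in the proofs.

Let $m=3$ and $S_1=e_1$. At dimension $k<3$, a fresh fair coin chooses between $e_k$ and $e_{k+1}$, with two exceptions for the fourth vote:

- If $(R_1,R_2,R_3)=(1,1,2)$, then $S_4=e_3$.
- If $(R_1,R_2,R_3)=(1,2,2)$, then $S_4=e_2$.

At dimension 3, every vote is $e_3$. The two exceptional histories each have probability $1/4$, and they are the only ones with $R_3=2$. Thus the Definition holds with $p_1=p_2=1/2$.

### 4.2 Results

Table 2 lists the histories that reach dimension 3 within four votes.

**Table 2: Exact probabilities in the example**

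| $(R_1,R_2,R_3,R_4)$ | Product of the factors $p_k$ and $1-p_k$ | True probability |
|---|---|---|
| $(1,2,3,3)$ | $1/4$ | $1/4$ |
| $(1,1,2,3)$ | $1/8$ | $1/4$ |
| $(1,2,2,3)$ | $1/8$ | $0$ |
| Total | $1/2$ | $1/2$ |

Two of the three products differ from the true probabilities, so the term-by-term tree argument does not apply. The total is nevertheless $P(4,3)=\tfrac14\bigl(1+\tfrac12+\tfrac12\bigr)=\tfrac12$, as Theorem 2 requires.

## 5 Conclusion & Future Work

The formula of Bektas and Can and its limit both follow from writing, in two ways, the probability that one new vote raises the dimension. The formula is that identity unrolled, and the convergence theorem is its limit. Only one-step conditional probabilities enter the argument.

These results concern weights chosen for a single instance. It remains to study how the dimension of the votes affects accuracy when one set of weights must serve many instances of a stream.
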